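# Local Zero-Shot Composition Can Lose a Near-Linear Factor on Boolean Tasks with Non-Terminal Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

World value functions solve every Boolean combination of learned tasks exactly, provided that the environment is deterministic and the tasks differ only in their terminal rewards. We ask how much of this guarantee any representation can keep when non-terminal rewards also differ. We consider undiscounted tasks with rewards in $\{0,1\}$ that form a Boolean algebra with $k$ atoms, in deterministic environments with two actions and episodes of at most $2k$ steps. Before seeing the task, the agent stores an arbitrary table of $b\ge k^6$ bits at each state. Let $m=k/\log b$. If the agent reads only the current table and retains nothing from earlier ones, as greedy composition does, then its best worst-case approximation ratio over all tasks and start states is $m^{1-o(1)}$ as $m\to\infty$. For polynomial $b$, a loss of $k^{1-\varepsilon}$ already occurs with polynomially many states and formulas of length $O(\log k)$. The same lower bounds hold for terminal rewards if each episode may contain one random transition. There, world value functions achieve ratio $k$. Finally, an agent that can carry $2k$ bits from state to state has best ratio $m^{1/2+o(1)}$ in the deterministic setting.

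## 1. Introduction

An agent that faces many tasks in one environment cannot afford to learn each of them separately. Composition lets it store a few value functions and combine them when a new task arrives [Todorov, 2009; van Niekerk et al., 2019]. Nangue Tasse et al. [2025] give this idea an algebraic foundation. They show that tasks with binary rewards form a Boolean algebra. They also show that *world value functions* (WVFs), which keep one value per goal, turn logical operations on tasks into pointwise operations on values.

Their task algebra allows rewards on any transition. Their transfer theorem covers only deterministic tasks that differ at termination. For an example of the gap, take an agent that collects objects of $k$ kinds, where a task such as *Blue* `AND NOT` *Square* specifies the kinds that are wanted. If the episode ends at the first object, WVFs solve all $2^k$ tasks optimally. If the agent is paid for every wanted object along its route, the tasks form the same algebra, but the theorem no longer applies.

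The agent can still pursue the single most valuable kind, which secures a $1/k$ fraction of the optimal return. There is reason to expect that a richer representation would do much better. At each state the optimal value is a subadditive function of the task, and such functions have short descriptions accurate to a factor of roughly $\sqrt k$ [Badanidiyuru et al., 2012].

We show that this accuracy cannot be turned into behaviour by any *local* rule, meaning one that consults only the knowledge stored at the current state. Our contributions are:

1. *Limits of local composition (Sections 3 and 4):* With $b\ge k^6$ bits per state and $m=k/\log b\ge2$, the best worst-case ratio of a local rule lies between $m/2^{O(\sqrt{\log m})}$ and $O(m)$. The lower bound is our main result. It holds in deterministic environments with two actions, whatever is stored and however it is combined.

2. *Small instances and terminal rewards (Section 4):* Against any fixed polynomial budget, a loss of $k^{1-\varepsilon}$ needs only polynomially many states and formulas of length $O(\log k)$. The lower bounds also hold for terminal rewards with one random transition per episode. So in that setting no polynomial-size local representation improves on the worst-case ratio $k$ of WVFs by more than a factor $k^{o(1)}$.

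3. *Composition with plans (Section 5):* In deterministic environments with episodes of at most $2k$ steps, $2k$ bits of working memory reduce the best ratio to $m^{1/2+o(1)}$. More memory does not improve this exponent.

Section 2 defines the model, and Section 6 discusses earlier work. All proofs are in Appendix A.

## 2. Preliminaries

Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. We call the atoms of the task algebra *colours*.

**Definition 1** *A $k$-coloured environment is a finite undiscounted Markov decision process with actions $\{0,1\}$ and episodes of bounded length, in which each transition carries at most one colour from $[k]$. For $H\subseteq[k]$, the task $M_H$ has reward $R_H=1$ on transitions whose colour lies in $H$, and $R_H=0$ elsewhere. Its optimal value function is $V_H^*$. The class $\mathcal E_k$ consists of the deterministic $k$-coloured environments whose episodes last at most $2k$ steps from every state.*

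The operators of Nangue Tasse et al. [2025], with bounds $M_\varnothing$ and $M_{[k]}$, give

$$M_H\vee M_{H'}=M_{H\cup H'},\qquad M_H\wedge M_{H'}=M_{H\cap H'},\qquad \neg M_H=M_{[k]\setminus H}.$$

We say that rewards are *terminal* if there are $k$ goal states and colour $g$ marks termination at goal $g$.

### 2.1 Composition Schemes

A lower bound should not depend on the particular form of a WVF. We therefore limit only the amount of stored knowledge and the way it is accessed.

**Definition 2** *A $(b,\mu)$-scheme consists of an encoder and a controller.*

*(i) The encoder sees the whole environment but not the task. It assigns a table of $b$ bits to each state.*

*(ii) The controller is the same for all environments. At each step it sees the task $H$, the states, actions and rewards of the episode so far, the table of the current state, and a register of $\mu$ bits that is initially zero. It chooses an action and rewrites the register.*

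*Both have unlimited computation and may share a random seed. The scheme is local if $\mu=0$. It has ratio $\rho$ on a class of environments if its expected return is at least $V_H^*(s)/\rho$ for every environment in the class, every start state $s$ and every $H$.*

We write $\rho(k,b,\mu)$ for the infimum of the ratios of $(b,\mu)$-schemes on $\mathcal E_k$.

**Example 1** *Acting greedily on any pointwise combination of finite-precision WVFs is a local scheme. So is generalised policy improvement with the successor features of $n$ deterministic policies [Barreto et al., 2017]. On $\mathcal E_k$ these features are integers of size at most $2k$, so $b=O(nk\log k)$ bits store them exactly. A task-conditioned network is a local scheme once its weights and input features are included in every table. Looking $j$ steps ahead at tables and colours is also covered, by enlarging $b$ to $O(2^j(b+\log k))$.*

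## 3. Composing Stored Value Functions

We begin with the benchmark that the lower bound will nearly match. Split the colours into blocks of size at most $\ell$, and solve every task contained in a block. Given $H$, follow at each state the block whose part of $H$ has the highest value. The analysis is an application of generalised policy improvement [Barreto et al., 2017].

**Theorem 1** *Let $1\le\ell\le k$ and $n=\lceil k/\ell\rceil2^\ell$. There is a local scheme with $n(\lceil\log n\rceil+1)$ bits per state that has ratio $\lceil k/\ell\rceil$ on all $k$-coloured environments, deterministic or not.* ■

For terminal rewards, the case $\ell=1$ is the greedy policy of a WVF whose penalty for reaching an unintended goal is zero. Larger blocks buy a factor of $\ell$ in the ratio at a cost exponential in $\ell$.

## 4. Limits of Local Composition

We now show that no local scheme has a substantially better trade-off. In our construction, the agent begins by holding exactly the colours it wants. In each of several rounds, its holding is mixed with decoys and it must select a new one. It can always keep what it has, but it can rarely find the actions that do so. At the end it is paid for the wanted colours that remain.

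### 4.1 Decoy Systems

**Definition 3** *A decoy system on $k$ colours with depths $d_1,\dots,d_T$, width $w$ and overlap $z$ consists of:*

*(i) a finite set $X$ of configurations, each with a set $B(x)\subseteq[k]$ of size $w$;*

*(ii) for each $t\in[T]$, a free action of the group $C_t=\mathbb F_2^{d_t}$ on $X$.*

*We require that for all $x\in X$ and all nonzero $c_1\in C_1,\dots,c_T\in C_T$,*

$$|B(x)\cap B(c_T\cdots c_1x)|\le z .$$

The actions of different groups need not commute. We write $D=d_1+\dots+d_T$.

**Example 2** *Picture a cell with one held token and $T$ separate piles of decoys. In round $t$, the held token may be exchanged for a token in pile $t$. That pile is never used again, so the original token survives only if it is kept in every round. We use many cells and let a linear code prescribe their exchanges. Every nonzero codeword then forces an exchange in most cells.*

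Taking $r$ rows of $h$ cells gives the following parameters.

**Lemma 1** *Let $T,h,r,d_1,\dots,d_T$ be positive integers, let $q\ge2$ be a power of two, and put $n=1+T(q-1)$. If $(hn)^r\le k$, there is a decoy system on $k$ colours with these depths and*

$$w=h^r,\qquad z=\left(2hq^{-T}+2\lceil D/r\rceil\right)^r,\qquad |X|=(n!)^{hr}\,2^D .$$

■

### 4.2 Constructing the Environment

For each round $t$ and each $C_t$-orbit $O\subseteq X$, choose a bijection $\sigma_{t,O}:\{0,1\}^{d_t}\to O$. These choices define a deterministic environment $E_\sigma$.

- Each pair $(t,O)$ has a binary *tree* of states $(t,O,u)$, where $u$ is a bit string of length less than $d_t$. Action $a$ appends $a$ to $u$.
- When the string reaches length $d_t$, it *selects* the configuration $x=\sigma_{t,O}(u)$. If $t<T$, this transition leads to the root of the tree $(t+1,C_{t+1}x)$. If $t=T$, it leads to the corridor of $x$.
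- The *corridor* of $x$ is a path of $w$ steps, on which both actions have the same effect. It carries each colour of $B(x)$ once and then terminates.

Only corridors carry colours. There are at most $(T+w)|X|+1$ states, and episodes last at most $D+w$ steps. The names of the states do not depend on $\sigma$.

All configurations in an orbit enter the same tree, and each needs a different exit in order to be selected again. The tables near the root are too small to direct many of them. To make this precise, define a *navigator* to be a deterministic rule that descends a tree, choosing each move from the tables it has met so far.

**Lemma 2** *Let $|O|=2^d$, and let $\sigma:\{0,1\}^d\to O$ be a uniformly random bijection. Fix one navigator for each $x\in O$, independently of $\sigma$. Let $Y$ be the maximum, over all assignments of $b$-bit tables to the tree, of the number of $x$ whose navigator exits at $\sigma^{-1}(x)$. Then $\mathbb E Y\le(b+3)2^{d/2}$.* ■

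This lemma cannot be applied to each round in isolation. The encoder knows the later trees, so it can use early rounds to steer the agent towards the few configurations that are well served later. We prevent this by letting the depths grow geometrically. The well-served configurations in each round are then too rare to be reached using all the earlier choices together.

**Proposition 1** *Let $b\ge k\ge\max\{T,3\}$ and $L=\mu+\log b$. Take a decoy system on $k$ colours with width $w$, overlap $z$ and depths*

$$d_t=2\cdot3^{t-1}\lceil4L\rceil. \tag{1}$$

*For every $(b,\mu)$-scheme there are an environment $E_\sigma$, a start state and a task $H=B(x_0)$ for which the optimal return is $w$ and the scheme's expected return is at most $z+1$. If $T=1$, the same holds with $L=\log b$, whatever the value of $\mu$.* ■

### 4.3 Lower Bounds

Adding a round triples the total depth, but it divides the expected number of surviving tokens by $q$. Balancing these effects gives the main result.

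**Theorem 2** *Let $b\ge k\ge3$ and $m=k/(\mu+\log b)\ge2$. With $T=\lceil\sqrt{\log m}\,\rceil$,*

$$\rho(k,b,\mu)\ \ge\ \frac{m}{20\,T\,6^T}\ =\ \frac{m}{2^{O(\sqrt{\log m})}} .$$

■

In particular, for fixed $\delta\in(0,1)$, a local scheme with ratio $k^{1-\delta}$ needs $2^{k^{\delta-o(1)}}$ bits per state. Theorem 1 achieves that ratio with $2^{O(k^\delta)}$ bits.

The environments behind Theorem 2 have $2^{O(k\log k)}$ states. For polynomial budgets, both the environments and the task descriptions can be small.

**Theorem 3** *Fix $\varepsilon\in(0,1)$ and an integer $C\ge1$, and let $k$ be sufficiently large. For every $(b,\mu)$-scheme with $b\le k^C$ and $\mu\le C\log k$, there are an environment in $\mathcal E_k$ with $k^{O(1)}$ states, a start state $s$ and a task $H$ with $V_H^*(s)>0$ on which the scheme's expected return is at most $V_H^*(s)/k^{1-\varepsilon}$. The task is a conjunction of disjunctions, of total length $O(\log k)$, over a fixed set of $O(\log k)$ base tasks. The implied constants depend on $\varepsilon$ and $C$.* ■

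### 4.4 Terminal Rewards with One Random Transition

The construction also applies if we keep terminal rewards and relax determinism. Replace the corridor of $x$ by one state that moves to a uniformly random goal in $B(x)$.

**Corollary 1** *The lower bounds of Theorems 2 and 3 also hold for $k$-coloured environments with terminal rewards and at most one random transition per episode. In the hard instances, the optimal policy reaches a desired goal with probability 1.* ■

Thus, for any local scheme with polynomial tables, some task that can be solved with certainty is solved with probability at most $k^{-1+o(1)}$. By Theorem 1, zero-penalty WVFs solve every such task with probability at least $1/k$.

## 5. Composing with Plans

Locality is essential to the deterministic lower bound. An agent with a large register can choose a whole trajectory from its first table and then follow it.

The trajectories worth storing are of two kinds. The first are optimal for small sets of colours. The second support a *proportionally fair* mixture [Kelly, 1997], which maximises the product of the expected counts of the reachable colours. No trajectory can greatly exceed this mixture on many colours at once.

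**Theorem 4** *For all positive integers $\alpha$ and $\ell$, there is a scheme with $\mu=2k$ and $b=O\big((e\alpha)^\ell k^2\log(k+1)\big)$ whose ratio on $\mathcal E_k$ is $\alpha+2k/(\alpha\ell)+1$.* ■

Combining our bounds determines both exponents.

**Theorem 5** *Let $k$ be sufficiently large, $b\ge k^6$ and $m=k/\log b\ge2$. Then*

*(i) $m/2^{O(\sqrt{\log m})}\le\rho(k,b,0)\le6m+1$;*

*(ii) $\sqrt m/120\le\rho(k,b,\mu)\le O(\sqrt{m\log m})$ for every $\mu\ge2k$.* ■

The tables behind part (ii) let even a local agent estimate $V_H^*(s)$ within a factor $m^{1/2+o(1)}$, for every state and task. By part (i), no local agent can always collect the return that these estimates promise.

## 6. Related Works

We relate our results to work on logical composition, on compact representations of set functions, and on routing and communication.

### 6.1 Logical Composition

Exact disjunction for deterministic tasks with shared non-terminal rewards is due to van Niekerk et al. [2019]. Nangue Tasse et al. [2020, 2025] extend it to conjunction and negation. The later paper also gives a three-goal stochastic example in which the greedy WVF policy is suboptimal. Successor features handle non-terminal rewards, with an additive guarantee that depends on the distance from the new task to a stored one [Barreto et al., 2017].

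The closest negative result that we know is that of Terrés-Caballero & van Hoof [2026]. They construct a stochastic environment in which each of the $2^k-1$ nonempty goal sets has its own optimal action. They conclude that maximising over polynomially many value functions cannot be exactly optimal.

That example needs exponentially many actions and concerns exact optimality. Our bounds use two actions, apply to arbitrary tables, and determine the exponent of the approximation ratio. They also hold without any randomness in the dynamics.

### 6.2 Sketching Set Functions

The map $H\mapsto V_H^*(s)$ is a maximum of nonnegative additive functions. Badanidiyuru et al. [2012] show that polynomial-size descriptions of such functions have best accuracy $k^{1/2+o(1)}$. Theorem 5(ii) is a counterpart of this result for control, and its exponent should be credited to that line of work. Our upper bound is also close in spirit to the square-root distortion bounds for voting of Ebadian et al. [2022], which combine a fair lottery with individual alternatives.

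The near-linear exponent of Theorem 2 cannot come from the difficulty of describing one state's values, since these have square-root sketches. It comes from many start states having to share the tables along their routes.

### 6.3 Routing and Communication

Permuting exits and counting routing tables is a standard technique in compact routing [Gavoille & Pérennès, 1996], and Lemma 2 is an argument of this type. Repeatedly hiding a relevant instance among decoys is familiar from multi-round communication lower bounds [Alon et al., 2015].

In our setting, each single colour can be served optimally with one bit per state. The difficulty lies in serving sets of colours, with partial credit. Decoy systems make the loss accumulate over rounds while the wanted set remains a $k^{-o(1)}$ fraction of all colours.

## 7. Conclusion

Exact composition with WVFs rests on determinism and on shared non-terminal rewards. We have shown that removing either assumption can cost every polynomial-size local representation a factor $k^{1-o(1)}$. This nearly matches the guarantee obtained by following the best single colour. With deterministic dynamics, carrying a plan halves the exponent.

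These are asymptotic worst-case results, and the hard environments are irreversible and have many start states. We do not know whether the factor $2^{O(\sqrt{\log m})}$ can be removed. We also leave open how much memory is needed to reach ratio $k^{1/2+o(1)}$ with polynomial tables. Our bounds place it between $k^{1/2-o(1)}$ and $2k$ bits.

## Appendix A. Proofs of Theoretical Results

### A.1 Composing Stored Value Functions

**Proof of Theorem 1** Partition $[k]$ into blocks $K_1,\dots,K_J$ of size at most $\ell$, where $J=\lceil k/\ell\rceil$. Call every subset of a block a base task. There are at most $n$ of them. For each base task, the table at $s$ stores an optimal action and the rank of its optimal value among those of all base tasks, with ties broken arbitrarily.

Let $W(s)=\max_jV^*_{H\cap K_j}(s)$. The controller uses the ranks to find a maximiser $j$, and takes the action stored for $H\cap K_j$. Under this action,

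$$W(s)=\mathbb E\big[R_{H\cap K_j}+V^*_{H\cap K_j}(s')\big]\le\mathbb E\big[R_H+W(s')\big].$$

Episodes have bounded length and $W=0$ after termination. Iterating the inequality shows that the expected return is at least $W(s)$. Finally, $R_H=\sum_jR_{H\cap K_j}$ gives $V_H^*(s)\le\sum_jV^*_{H\cap K_j}(s)\le J\,W(s)$. ■

### A.2 Limits of Local Composition

**Proof of Lemma 1** Write $q=2^a$.

*One cell.* A cell has a slot $0$ and a slot $(t,u)$ for each $t\in[T]$ and each nonzero $u\in\mathbb F_2^a$. This makes $n$ slots. We let $(t,0)$ denote slot $0$ for every $t$. For $v\in\mathbb F_2^a$, let $\tau_{t,v}$ be the permutation that sends $(t,u)$ to $(t,u+v)$ for all $u\in\mathbb F_2^a$ and fixes the other slots.

An *arrangement* is a bijection $\pi$ from the slots to $[n]$, and its *held token* is $\pi(0)$. For each $t$, the maps $\pi\mapsto\pi\circ\tau_{t,v}$ define an action of $\mathbb F_2^a$ on arrangements.

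Applying $v_1,\dots,v_T$ in order produces $\pi\circ\tau_{1,v_1}\circ\dots\circ\tau_{T,v_T}$. Suppose that some $v_t$ is nonzero, and take the last such $t$. Then $\tau_{t,v_t}$ sends slot $0$ to $(t,v_t)$, which is fixed by the permutations of all earlier rounds. The new held token is $\pi(t,v_t)\ne\pi(0)$. Hence the held token is unchanged exactly when $v_1=\dots=v_T=0$.

*The system.* A configuration consists of an arrangement $\pi_{j,i}$ for each $(j,i)\in[r]\times[h]$, together with a tag in $C_1\times\dots\times C_T$. This gives the stated value of $|X|$.

Choose linear maps $A_{t,j,i}:C_t\to\mathbb F_2^a$. An element $c\in C_t$ acts on cell $(j,i)$ through $\tau_{t,A_{t,j,i}c}$, and it adds $c$ to component $t$ of the tag. The tag makes the action free.

Identify $([h]\times[n])^r$ with a subset of $[k]$, and define

$$B(x)=\prod_{j=1}^r\big\{(i,\pi_{j,i}(0)):i\in[h]\big\}. \tag{2}$$

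Then $|B(x)|=h^r$. For every $x$, the analysis of one cell gives

$$|B(x)\cap B(c_T\cdots c_1x)|=\prod_{j=1}^rZ_j,\qquad Z_j=\big|\{i:A_{t,j,i}c_t=0\text{ for all }t\}\big| .$$

*The overlap.* Draw the maps $A_{t,j,i}$ independently and uniformly. For fixed nonzero $c_1,\dots,c_T$, the $Z_j$ are independent binomial variables with $h$ trials and mean $\theta=hq^{-T}$.

Let $p=\lceil D/r\rceil$, and expand $Z_j^p$ as a sum over $p$-tuples of cells. Each entry of a tuple either repeats an earlier entry, in fewer than $p$ ways, or is a new cell. The new cells contribute total probability at most $\theta$. Hence $\mathbb EZ_j^p\le(\theta+p)^p$. Since $D\le pr$,

$$\mathbb E\sum_{c_1,\dots,c_T\ne0}\Big(\prod_jZ_j\Big)^p\le2^D(\theta+p)^{pr}\le(2\theta+2p)^{pr}.$$

Fix maps for which the sum is at most this bound. Each term is then at most the bound too, so $\prod_jZ_j\le(2\theta+2p)^r$ whenever all the $c_t$ are nonzero. ■

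**Proof of Lemma 2** Let $N=2^d$, $j=\lfloor d/2\rfloor$ and $\nu=2^{d-j}$. Let $\lambda$ range over the assignments of tables to the nodes of depth less than $j$. There are at most $2^{b2^j}$ such assignments.

Each $\lambda$ determines the first $j$ moves $u_\lambda(x)$ of the navigator of $x$. Let $Y_\lambda$ count the $x$ for which $u_\lambda(x)$ is a prefix of $\sigma^{-1}(x)$. Then $Y\le\max_\lambda Y_\lambda$.

Fix $\lambda$ and any $i$ distinct elements of $O$. Their addresses under $\sigma^{-1}$ are uniform among $N(N-1)\cdots(N-i+1)$ tuples. At most $\nu^i$ of these tuples have the required prefixes. Summing over the $\binom Ni$ sets of elements gives $\mathbb E\binom{Y_\lambda}{i}\le\nu^i/i!$. Therefore

$$\mathbb E\,2^{Y_\lambda}=\sum_{i\ge0}\mathbb E\binom{Y_\lambda}{i}\le e^\nu .$$

By Jensen's inequality, $2^{\mathbb EY}\le\sum_\lambda\mathbb E\,2^{Y_\lambda}\le2^{b2^j}e^\nu$. Since $2^j\le\sqrt N$ and $\nu\le\sqrt{2N}$,

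$$\mathbb EY\le b\sqrt N+\sqrt{2N}\log e\le(b+3)\sqrt N .$$

■

**Proof of Proposition 1** Draw all the bijections $\sigma_{t,O}$ and a configuration $x_0\in X$ independently and uniformly. Start the agent at the root of the tree $(1,C_1x_0)$ with task $H=B(x_0)$. Selecting $x_0$ in every round is possible and earns $w$, which is optimal.

Fix the scheme's seed, so that the scheme is deterministic. Let $x_t$ be the configuration that it selects in round $t$. By freeness, $x_t=c_tx_{t-1}$ for a unique $c_t\in C_t$. We claim that for each $t$,

$$\Pr[c_t=0]\le2^{\mu+d_1+\dots+d_{t-1}}\,(b+3)\,2^{-d_t/2}. \tag{3}$$

To prove this, condition on the bijections of rounds $1,\dots,t-1$. Define a *context* to be a tuple $\kappa=(c'_1,\dots,c'_{t-1},y)$ with $c'_i\in C_i$ and $y\in\{0,1\}^\mu$.

Given a context $\kappa$ and a configuration $x$, put $x'_{t-1}=x$ and $x'_{i-1}=(c'_i)^{-1}x'_i$ for $i=t-1,\dots,1$. The conditioned bijections determine a unique history that starts at the root of $(1,C_1x'_0)$ and selects $x'_1,\dots,x'_{t-1}$. This history has zero rewards and ends at the root of $(t,C_tx)$.

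Run the controller from there with this history, task $B(x'_0)$ and register $y$. This defines a navigator $\mathcal N_{\kappa,x}$ for the tree $(t,C_tx)$. Transitions inside the tree do not depend on $\sigma$. So, as a rule mapping tables to moves, $\mathcal N_{\kappa,x}$ does not depend on the bijections of round $t$.

For each $C_t$-orbit $O$, let $Y_{\kappa,O}$ be the quantity in Lemma 2 for the navigators $(\mathcal N_{\kappa,x})_{x\in O}$. It is a maximum over all tables. It therefore bounds the number of successes under the encoder's tables, however these depend on $\sigma$.

Now fix $\sigma$ and consider the actual runs. A run from $x_0$ determines the configuration $x_{t-1}$ and the context $\kappa=(c_1,\dots,c_{t-1},y)$, where $y$ is the register on entering round $t$. The map $x_0\mapsto(\kappa,x_{t-1})$ is injective, because undoing $c_{t-1},\dots,c_1$ recovers $x_0$. In round $t$ the run follows $\mathcal N_{\kappa,x_{t-1}}$, and $c_t=0$ exactly when this navigator selects $x_{t-1}$. Hence

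$$|\{x_0:c_t=0\}|\le\sum_\kappa\sum_OY_{\kappa,O}.$$

There are $2^{\mu+d_1+\dots+d_{t-1}}$ contexts and $|X|2^{-d_t}$ orbits. Taking expectations, applying Lemma 2 and dividing by $|X|$ proves (3).

By (1), $d_t/2-(d_1+\dots+d_{t-1})=\lceil4L\rceil$. Since $b\ge k\ge\max\{T,3\}$,

$$\Pr[c_t=0]\le2^{\mu-4L}(b+3)\le\frac{b+3}{b^4}\le\frac1{b^2}\le\frac1{Tk}.$$

So with probability at least $1-1/k$, every $c_t$ is nonzero. In that case the return $|B(x_0)\cap B(x_T)|$ is at most $z$. Otherwise it is at most $w\le k$. The expected return is therefore at most $z+1$.

This holds for every seed, and hence on average over seeds. Some fixed $\sigma$ and $x_0$ then give an expected return, over the seed, of at most $z+1$.

If $T=1$, the register on entering the only round is zero. A single context suffices, the factor $2^\mu$ disappears from (3), and we may take $L=\log b$. ■

The remaining lower bounds use two consequences of (1). First, since $L\ge1$,

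$$D=(3^T-1)\lceil4L\rceil\le5(3^T-1)L. \tag{4}$$

Second, if Lemma 1 is applied with $r=1$ and $hq^{-T}\le L$, then

$$z+1\le2L+2D+1\le10\cdot3^TL. \tag{5}$$

**Proof of Theorem 2** Let $L=\mu+\log b$, so that $k=mL$. Every ratio is at least 1, so we may assume that $m>20\,T\,6^T$.

Apply Lemma 1 with the depths (1) and with $r=1$, $q=2^T$ and $h=\lfloor k/n\rfloor$. We have $T\le n\le T2^T\le m\le k$, so $h\ge k/(2T2^T)$. Also $q^T=2^{T^2}\ge m$, so $hq^{-T}\le k/m=L$.

By (4), $D\le mL=k$. Episodes therefore last at most $D+h\le2k$ steps, and every $E_\sigma$ lies in $\mathcal E_k$. Proposition 1 and (5) give

$$\rho(k,b,\mu)\ge\frac h{z+1}\ge\frac{k}{2T2^T\cdot10\cdot3^TL}=\frac m{20\,T\,6^T}.$$

■

**Proof of Theorem 3** Pad the tables so that $b=k^C$. Then $L=\mu+\log b\le2C\log k$.

Let $T=\lceil2/\varepsilon\rceil$. For a power of two $q$, put $h=q^T$ and $K=hn\le Tq^{T+1}$. Then $h\ge(K/T)^{T/(T+1)}$, and $T/(T+1)>1-\varepsilon/2$. We may therefore fix $q$, depending only on $\varepsilon$ and $C$, so large that

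$$h\ge\big(4+40\cdot3^TC\log K\big)K^{1-\varepsilon/2}. \tag{6}$$

For $k\ge K$, let $r=\lfloor\log k/\log K\rfloor$. Then $k/K\le K^r\le k$ and $r\ge\log k/(2\log K)$. Apply Lemma 1 with these parameters and the depths (1).

By (4), $D\le10\cdot3^TC\log k$, so $\lceil D/r\rceil\le1+20\cdot3^TC\log K$. Since $hq^{-T}=1$, we have $1\le z\le(4+40\cdot3^TC\log K)^r$. Inequality (6) now gives

$$\frac w{z+1}\ge\frac{h^r}{2z}\ge\frac12K^{r(1-\varepsilon/2)}\ge\frac12(k/K)^{1-\varepsilon/2}\ge k^{1-\varepsilon}$$

for large $k$. Proposition 1 supplies the environment, the start state and the task.

Both $r$ and $D$ are $O(\log k)$, while $h$ and $n$ are constants. Hence $|X|$ and the number of states are $k^{O(1)}$. For large $k$, episodes last at most $D+w\le2k$ steps.

Finally, for $j\in[r]$ and $y\in[h]\times[n]$, let $U_{j,y}$ be the set of colours whose $j$th coordinate is $y$. These define $rK=O(\log k)$ base tasks. By (2),

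$$M_{B(x)}=\bigwedge_{j=1}^r\ \bigvee_{i=1}^hM_{U_{j,(i,\pi_{j,i}(0))}},$$

which has $rh=O(\log k)$ literals. ■

**Proof of Corollary 1** After the corridors are replaced, a run that selects $x_T$ reaches a desired goal with probability $|B(x_0)\cap B(x_T)|/w$. The optimal success probability is 1.

The trees are unchanged, and the proof of (3) allows arbitrary tables. The proof of Proposition 1 therefore gives an instance on which the scheme succeeds with probability at most $(z+1)/w$. The parameter choices of Theorems 2 and 3 now apply unchanged. The modification adds $k$ goal states. ■

### A.3 Composing with Plans

**Proof of Theorem 4** Fix a state $s$. Each complete trajectory from $s$ has a vector $v\in\mathbb Z_{\ge0}^k$ of colour counts. Its return in task $H$ is $v(H)=\sum_{g\in H}v_g$.

Let $G$ be the set of colours reachable from $s$. If $G$ is empty, there is nothing to prove. Otherwise, let $p$ maximise $\prod_{g\in G}p_g$ over the convex hull of the count vectors. The average of these vectors is positive on $G$, so $p$ is too. For any count vector $v$, the derivative of $\sum_{g\in G}\ln p_g$ in the direction $v-p$ is nonpositive. Hence

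$$\sum_{g\in G}\frac{v_g}{p_g}\le|G|\le k. \tag{7}$$

By Carathéodory's theorem, $p$ is a convex combination of at most $k+1$ count vectors. Store a trajectory for each of them.

Next, partition $[k]$ into $\lceil k/(\alpha\ell)\rceil$ blocks of size at most $\alpha\ell$. For each subset of a block with at most $\ell$ elements, store an optimal trajectory. There are at most $k(e\alpha)^\ell$ such subsets. A trajectory is recorded by its actions and colours in $O(k\log(k+1))$ bits, which gives the stated table size.

Given $H$, the controller picks the best trajectory in its first table, copies the actions into its register, and executes them. Let $U$ be its return. Since $p$ is a mixture of stored trajectories, $U\ge p(H)$. Also, $U\ge V_{F'}^*(s)$ for every stored subset $F'\subseteq H$.

Let $v$ be optimal for $H$, and let $F=\{g\in H:v_g>\alpha p_g\}$. Then $v(H\setminus F)\le\alpha\,p(H)\le\alpha U$. By (7), $|F|\le k/\alpha$. Splitting $F$ within each block partitions it into at most

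$$\frac{|F|}\ell+\Big\lceil\frac k{\alpha\ell}\Big\rceil\le\frac{2k}{\alpha\ell}+1$$

stored subsets $F'$. Each satisfies $v(F')\le V^*_{F'}(s)\le U$. Adding these bounds gives $V_H^*(s)\le\big(\alpha+2k/(\alpha\ell)+1\big)U$. ■

**Proof of Theorem 5**

**(i):** The lower bound is Theorem 2 with $\mu=0$. For the upper bound, apply Theorem 1 with $\ell=\lfloor(\log b)/3\rfloor$, so that $(\log b)/6\le\ell\le k$. Then $n\le kb^{1/3}\le\sqrt b$, and the table fits in $b$ bits. The ratio is at most $6m+1$.

**(ii):** For the upper bound, apply Theorem 4 with

$$\alpha=\big\lceil\sqrt{m\log m}\,\big\rceil,\qquad\ell=\Big\lfloor\frac{\log b}{2\log(e\alpha)}\Big\rfloor .$$

Since $e\alpha\le k^3\le\sqrt b$, we have $\ell\ge1$, and so $\ell\ge\log b/(4\log(e\alpha))$. The table has $O(\sqrt b\,k^2\log k)$ bits, which is at most $b$ for large $k$. The ratio is at most $\alpha+8m\log(e\alpha)/\alpha+1=O(\sqrt{m\log m})$.

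For the lower bound, we may assume that $\sqrt m>120$. Let $L=\log b$, and let $q$ be the power of two in $[\sqrt m,2\sqrt m)$. Apply Lemma 1 with $T=r=1$, the depth (1) and $h=\lfloor k/q\rfloor\ge k/(4\sqrt m)$. Then $h/q\le L$. By (4), $D\le10L\le k$, so every $E_\sigma$ lies in $\mathcal E_k$. The case $T=1$ of Proposition 1, together with (5), gives $\rho(k,b,\mu)\ge h/(30L)\ge\sqrt m/120$ for every $\mu$. ■

## References

Alon, N., Nisan, N., Raz, R., and Weinstein, O. Welfare maximization with limited interaction. In *IEEE Symposium on Foundations of Computer Science*, 2015.

Badanidiyuru, A., Dobzinski, S., Fu, H., Kleinberg, R., Nisan, N., and Roughgarden, T. Sketching valuation functions. In *ACM-SIAM Symposium on Discrete Algorithms*, 2012.

Barreto, A., Dabney, W., Munos, R., Hunt, J., Schaul, T., van Hasselt, H., and Silver, D. Successor features for transfer in reinforcement learning. In *Advances in Neural Information Processing Systems*, 2017.

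Ebadian, S., Kahng, A., Peters, D., and Shah, N. Optimized distortion and proportional fairness in voting. In *ACM Conference on Economics and Computation*, 2022.

Gavoille, C. and Pérennès, S. Memory requirement for routing in distributed networks. In *ACM Symposium on Principles of Distributed Computing*, 1996.

Kelly, F. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 8(1):33–37, 1997.

Nangue Tasse, G., James, S., and Rosman, B. A Boolean task algebra for reinforcement learning. In *Advances in Neural Information Processing Systems*, 2020.

Nangue Tasse, G., James, S., and Rosman, B. Composition and zero-shot transfer with lattice structures in reinforcement learning. *Journal of Artificial Intelligence Research*, 82:2325–2388, 2025.

Terrés-Caballero, E. and van Hoof, H. A goal-set characterization of task composition in the Boolean task algebra. *arXiv preprint arXiv:2606.04053*, 2026.

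Todorov, E. Compositionality of optimal control laws. In *Advances in Neural Information Processing Systems*, 2009.

van Niekerk, B., James, S., Earle, A., and Rosman, B. Composing value functions in reinforcement learning. In *International Conference on Machine Learning*, 2019.
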